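# Minimizing Expected Sensing Under Probabilistic Boolean Constraints, with Applications to Randomized Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensing cost of a transducer is the expected long-run average number of input signals it reads when the inputs are independent and uniform. Almagor, Kupferman, and Velner computed the least sensing cost of satisfying an ω-regular specification on all inputs. We ask what the cost is when the specification only has to hold with probability at least $p$. The transducer may then gamble on the signals it does not read, so the problem concerns partially observable MDPs with a parity objective, where even almost-sure winning is undecidable.

We show that gambling never pays. For every transducer and ω-regular specification, some randomized transducer has the same success probability and no larger cost, and almost surely succeeds only when its readings prove that it does. Hence the least cost is a convex piecewise-linear function of $p$. It can be computed exactly, in exponential time for deterministic parity automata and in doubly-exponential time for LTL. In contrast, it is undecidable whether finitely many readings suffice for $p=1$.

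As applications, we show that private coins do not lower the sensing cost when the specification must hold almost surely against every adaptive environment, and we minimize sensing under a hard and a soft specification together.

## 1 Introduction

A reactive system learns about its environment through sensors, and operating them costs energy. The *sensing cost* of a transducer is the expected long-run average number of input signals it reads on a uniformly random input [1, 2]. Almagor, Kupferman, and Velner [3] compute the least sensing cost of realizing an ω-regular specification. Their specification is a hard constraint, so it has to hold for all values of the unread signals. They express this by universal branching, determinize, and obtain a finite, fully observable Markov decision process (MDP) with a parity condition.

A designer who trusts the random model of the inputs may settle for correctness with probability 1, or 0.99, in return for less sensing. For fully observable MDPs, almost-sure correctness makes the problem easier, as noted in [3]. For sensing, it seems to make it much harder. The unread signals are now random, and a transducer may rely on what they are likely to be. Its knowledge is a distribution over the states of the specification automaton, and we face a partially observable MDP (POMDP). Indeed, for a fixed set of sensors it is undecidable whether the specification can be satisfied almost surely.

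In this work we determine the least sensing cost $\mathit{scost}_p(L)$ of satisfying an ω-regular specification $L$ with probability at least $p$. As in [3], the inputs are independent and uniform, and every signal can be read at the time it occurs.

Say that what a transducer sees is a *certificate* if $L$ holds for all values of the unread signals. Our main theorem states that requiring certificates costs nothing, either in probability or in sensing. Thus the MDP of [3], built for an adversarial environment, also solves the probabilistic problem. It follows that $\mathit{scost}_p(L)$ is convex and piecewise linear in $p$, and can be computed exactly within the time bounds known for hard constraints. Unlike there, the optimum is attained, and finite memory approximates it (for $p<1$, after an initial coin toss).

The result lies close to undecidability. If $\mathit{scost}_1(L)=0$, which is decidable, then the total number of readings can be made to grow as slowly as any unbounded nondecreasing function. Whether it can be made finite is undecidable.

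We give two applications. The first concerns transducers that toss private coins and must be correct almost surely against every environment that sees their outputs. Coins help when the set of sensors is fixed, but we show that they do not lower the sensing cost. The second is the minimization of sensing plus a fine for violating a soft specification, subject to a hard one. We also show a limit: adding the mean-payoff penalties of [3] to the sensing cost makes the exact problem undecidable.

### 1.1 Related Work

Sensing was introduced for automata in [1], and studied in synthesis for safety specifications in [2] and for ω-regular ones in [3]. These works require correctness on all inputs. In fully observable MDPs, mean payoff has been combined with almost-sure parity [12] and with probability thresholds for LTL [19], and sure parity with probabilistic parity [7].

For POMDPs, almost-sure parity and the value 1 problem are undecidable, even without observations [5, 17]. Almost-sure parity is decidable for finite-memory strategies [11]. With unrestricted memory, positive results are known when the state is revealed from time to time [6, 4], and for approximate reachability in posterior-deterministic POMDPs [16]. Closest in spirit is the work of Bertrand and Genest [8], where the controller can pay to learn the current state and minimizes its total payment for almost-sure reachability. Grigore and Kiefer [18] minimize the observations of a monitor, and show that this is undecidable for general labelled Markov chains.

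The appendix contains the proofs of Lemmas 2, 3, 7, and 8.

## 2 Sensing with Errors

Let $I$ and $O$ be finite sets of input and output signals. A *move* is a pair $m=(x,r)$, where $x\subseteq I$ is the set of signals to be read and $r:2^x\to 2^O$ gives the response. Its cost is $|m|=|x|$, and it is *full* if $x=I$. For $y\subseteq x$, let $m[y]=(x,y,r(y))$. On an input $i\subseteq I$, the move yields the *observation* $m[i\cap x]$. Let $\Gamma$ be the set of observations.

A *transducer* $T$ maps $\Gamma^*$ to moves. It is *finite-state* if a finite automaton computes this map. On inputs $i_0,i_1,\ldots$, it makes moves $m_0,m_1,\ldots$ and generates outputs $o_0,o_1,\ldots$, a *computation* $(i_t\cup o_t)_{t\ge0}$, and a *view* $\gamma_0\gamma_1\cdots\in\Gamma^\omega$. A *history* of $T$ is a finite prefix of one of its views. The inputs are independent and uniform over $2^I$, so every history has positive probability. We define
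$$\mathit{scost}(T)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E|m_t|,$$
and write $\underline{\mathit{scost}}(T)$ for the corresponding $\liminf$.

In [3], a transducer is a state machine that pays for the signals on which its current transition depends. The two definitions are equivalent, as a machine can store its last observation in its state. Note that full moves can *imitate* any transducer, by ignoring the additional signals.

A *randomized transducer* $R$ is a distribution over transducers, sampled independently of the inputs. That is, all coins are tossed in advance. Probabilities and expectations for $R$ range also over this choice. By Fatou's lemma,
$$\mathit{scost}(R)\ge \mathbb E_{T\sim R}\,[\underline{\mathit{scost}}(T)].\tag{1}$$

For a specification $L\subseteq(2^{I\cup O})^\omega$ and $p\in[0,1]$, let
$$\mathit{scost}_p(L)=\inf\{\mathit{scost}(R): \Pr\nolimits_R[L]\ge p\},$$
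where $\inf\emptyset=\infty$. A transducer *realizes* $L$ if all its computations are in $L$. The infimum of the costs of such transducers, studied in [3], is denoted $\mathit{scost}_{\rm sure}(L)$.

**Certificates.** A letter $i\cup o$ *agrees* with the observation $(x,y,o)$ if $i\cap x=y$. This extends to sequences letter by letter. Let $\mathrm{Cert}(L)\subseteq\Gamma^\omega$ consist of the views such that all words agreeing with them are in $L$.

Consider a deterministic automaton $\mathcal A$ over $2^{I\cup O}$, with states $Q$, initial state $q_0$, and transition function $\delta$. For $B\subseteq Q$ and $h\in\Gamma^*$, let $B\cdot h$ be the set of states reached from $B$ by words that agree with $h$. The *knowledge sets* of $T$ are the sets $\{q_0\}\cdot h$ for histories $h$ of $T$. We write $\mathrm{Inf}$ for the set of states that the run of $\mathcal A$ visits infinitely often. A deterministic parity automaton (DPW) accepts if the largest rank in $\mathrm{Inf}$ is even.

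**MDPs.** In most of our MDPs the actions are moves. The move $m=(x,r)$ costs $|m|$ and draws $y\subseteq x$ uniformly, and the current state and $m[y]$ determine the next state. Transition probabilities are denoted $P(s,m,s')$. Strategies may randomize and remember observations, whereas *memoryless* strategies are deterministic. An *end component* (EC) is a set of states, each having an action that stays in the set, that is strongly connected by such actions. We use the following standard facts.

**Theorem 1 ([21, 14]).** *Consider a finite MDP.*

1. *Some memoryless strategy minimizes the expected mean cost from every state, even among strategies evaluated by $\liminf$. Likewise, some memoryless strategy maximizes the probability of reaching a given set. If a memoryless strategy reaches a set almost surely, it does so in finite expected time.*
2. *Under every strategy, almost surely the states visited infinitely often form an EC, and eventually only actions that stay in it are used.*
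3. *The least mean cost $v(G)$ of staying in an EC $G$ is independent of the initial state. There is $b:G\to\mathbb R$ with $v(G)+b(s)\le |m|+\sum_{s'}P(s,m,s')b(s')$ for every $s\in G$ and every action $m$ at $s$ that stays in $G$.*

We also need two routine lemmas. The first lets a strategy announce in finite time what would otherwise be decided in the limit.

**Lemma 2.** *Let $X_1,\ldots,X_k$ be sets of states of a finite MDP. Add to the states of $X_j$ an action $\mathrm{stop}_j$ that leads to a new sink. For a strategy $g$, let $\nu_g(j)$ be the probability that it takes $\mathrm{stop}_j$. Let $V$ be the convex hull of the vectors $\nu_g$ of memoryless strategies. Then:*

1. *$\nu_g\in V$ for every strategy $g$.*
2. *Let $f$ be a deterministic strategy of the original MDP, and let $E_1,\ldots,E_k$ be disjoint events determined by its view. If almost every play in $E_j$ visits $X_j$ infinitely often, for each $j$, then $(\Pr_f[E_j])_j\in V$.*

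The second says that rare interruptions are cheap.

**Lemma 3.** *Let $g$ be a memoryless strategy with expected mean cost $v$ from a state $s$, and let $N\subseteq\{1,2,\ldots\}$. Consider a transducer whose* regular steps *follow $g$ from $s$. After the $k$-th regular step, for every $k\in N$, it makes a* detour*, and then resumes $g$ from the state in which $g$ was interrupted. If each detour has expected length at most $\ell$ given the past, then the sensing cost is at most*
$$v+\ell\,|I|\cdot\limsup_n |N\cap[1,n]|/n.$$

## 3 Solving Sensing with Errors

In this section we compute $\mathit{scost}_p(L)$. We first show that allowing errors changes the problem, already for $p=1$.

**Example 4.** Let $I=\{a\}$ and $O=\{b\}$. The specification $\mathsf{GF}a\vee\mathsf G(a\leftrightarrow b)$ holds almost surely with no sensing. Its sure cost is 1: if $a$ is unread even once, the environment can falsify $a\leftrightarrow b$ there and never raise $a$ again.

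Now require that $b$ holds infinitely often and that, from some point on, $a$ holds between every two consecutive $b$'s. A transducer that reads nothing and raises $b$ at the square times is correct almost surely, by the Borel–Cantelli lemma. Its view is not a certificate, and every finite-state transducer that reads nothing fails almost surely. ∎

Gambles of the second kind can encode undecidable problems. We use two results on probabilistic automata over finite words with dyadic transition probabilities (see [17]). It is undecidable whether such an automaton has *value 1*, that is, accepts words with probabilities arbitrarily close to 1. It is also undecidable whether it accepts some word with probability greater than $1/2$. The following is a variant of the undecidability result of [5].

**Theorem 5.** *Given a DPW for $L$, it is undecidable whether some transducer satisfies $L$ almost surely and almost surely makes only finitely many readings. The same holds if no readings are allowed.*

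*Proof.* Consider a probabilistic automaton $\mathcal P$. Let the outputs encode its letters and a separator $\#$, and let the inputs supply its coin tosses. A *round* is the segment between two consecutive $\#$'s. It describes a run of $\mathcal P$, which accepts or rejects. Let $L$ require infinitely many rounds, of which only finitely many reject.

If $\mathcal P$ has value 1, output in round $k$ a word that is rejected with probability at most $2^{-k}$. This satisfies $L$ almost surely with no readings.

Conversely, a transducer as in the statement has a history after which it reads nothing, and thus outputs a fixed word. This word has infinitely many $\#$'s, and its rounds are independent. If $\mathcal P$ does not have value 1, their rejection probabilities are bounded away from 0, so almost surely infinitely many reject. ∎

Despite Theorem 5, the long-run average number of readings can be minimized. In Section 3.1 we eliminate gambling, and in Section 3.2 we solve the fully observable problem that remains.

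### 3.1 From Gambles to Certificates

Our main theorem does not depend on an acceptance condition. It says that the transducer may as well know the set $\mathrm{Inf}$.

**Theorem 6.** *Consider a deterministic finite automaton $\mathcal A$ and a transducer $T$. There are transducers $T_1,\ldots,T_k$ and positive weights $\lambda_1,\ldots,\lambda_k$ that sum to 1, such that:*

- *(a) $\sum_j\lambda_j\Pr_{T_j}[\mathrm{Inf}=C]=\Pr_T[\mathrm{Inf}=C]$ for every $C\subseteq Q$.*
- *(b) $\sum_j\lambda_j\,\mathit{scost}(T_j)\le\underline{\mathit{scost}}(T)$.*
- *(c) Almost surely, all words that agree with the view of $T_j$ have the same set $\mathrm{Inf}$.*
- *(d) Every knowledge set of $T_j$ is contained in a knowledge set of $T$.*

In particular, if $\mathcal A$ is a DPW for $L$, then $\Pr_{T_j}[\mathrm{Cert}(L)]=\Pr_{T_j}[L]$.

The idea is as follows. At a late time, $T$ considers some states likely and others negligible, and it gambles on ignoring the latter. In the limit the negligible states disappear, and the set $B$ of likely states evolves by the subset construction. A transducer that starts inside $B$ can therefore keep $B$ as sure knowledge, at the cost that $T$ pays.

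The limit loses the progress that $T$ makes towards acceptance, which may be arbitrarily slow. We restore it by rare detours with all sensors on. A detour need not reveal which state of $B$ is the true one, so it must serve all of them at once and bring them all back to $B$.

Formally, let $q_t$ be the state of $\mathcal A$ after $t$ steps of $T$, and let $\nu(C)=\Pr_T[\mathrm{Inf}=C]$. From now on, $C$ ranges over the sets with $\nu(C)>0$. Define
$$\pi^C_t(q)=\Pr[\mathrm{Inf}=C\text{ and }q_t=q\mid\gamma_0\cdots\gamma_{t-1}].$$
This is a random element of the compact set $\Delta=\{\pi\in\mathbb R_{\ge0}^Q:\|\pi\|\le1\}$, where $\|\cdot\|$ is the $\ell_1$ norm.

Let $\mu^C_n$ be the average, over $t<n$, of the laws of $(\pi^C_t,m_t)$. By compactness, we can fix a subsequence of the indices $n$ along which $\frac1n\sum_{t<n}\mathbb E|m_t|$ tends to $\underline{\mathit{scost}}(T)$ and each $\mu^C_n$ converges weakly to some $\mu^C$. For a nonempty $B\subseteq Q$ and a move $m$, let
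$$z_C(B,m)=\int_{\{\pi:\ \mathrm{supp}\,\pi=B\}\times\{m\}}\|\pi\|\,d\mu^C .$$
Let $\mathcal B_C$ consist of the sets $B$ with $z_C(B,m)>0$ for some $m$. These are the sets of likely states.

The *subset MDP* has the nonempty subsets of $Q$ as states, and an observation $\gamma$ leads from $B$ to $B\cdot\gamma$. In Appendix B.1 we show that $z_C$ is a stationary flow in this MDP, which gives the following.

**Lemma 7.** *For every $C$ there are a set $B_C\in\mathcal B_C$ and a memoryless strategy $g_C$ of the subset MDP that never leaves $\mathcal B_C$, such that the expected mean costs $\kappa_C$ of $g_C$ from $B_C$ satisfy $\sum_C\nu(C)\kappa_C\le\underline{\mathit{scost}}(T)$.*

Next we obtain the detours. A *$C$-renewal* of a set $B$ is a deterministic procedure that makes full moves and halts in finite expected time. We run $\mathcal A$ on its computation from all the states of $B$ in parallel, and require the following.

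- (R1) At all times, the set of current states of these runs is contained in a knowledge set of $T$.
- (R2) When the procedure halts, each run has visited exactly the states of $C$ and is in a state of $B$.

Note that (R2) implies $B\subseteq C$.

**Lemma 8.** *Every $B\in\mathcal B_C$ has a $C$-renewal.*

Intuitively, we pick a late history of $T$ at which $\pi^C_t$ is close to a vector $\pi^*$ with support $B$. We imitate $T$ from this history for a long time, and halt when $\pi^C_t$ is again close to $\pi^*$. The true run then satisfies (R2) with high probability. Every state of $B$ has substantial weight, so by a union bound all the parallel runs do. Since the moves are full, these runs form a finite, fully observable MDP, in which an arbitrarily small error can be replaced by no error. See Appendix B.2.

*Proof of Theorem 6.* Fix a state $q_C\in B_C$ for every $C$. We first describe a transducer $T^C$, to be started when $\mathcal A$ is known to be in $q_C$. Its regular steps follow $g_C$ from $B_C$. After the $k$-th regular step, for every square $k$, it runs a $C$-renewal of the current set $B$ and then resumes $g_C$ from $B$. By Lemma 3, $\mathit{scost}(T^C)\le\kappa_C$.

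Consider a word that agrees with a view of $T^C$, and its run from $q_C$. By induction, outside the detours the run is in the current set $B\subseteq C$. Indeed, regular steps preserve this by the definition of $B\cdot\gamma$, and detours preserve it by (R2). In each completed detour the run visits exactly $C$. Almost surely all the detours are completed, and then every word that agrees with the view has $\mathrm{Inf}=C$.

It remains to reach the states $q_C$ with the right probabilities. Let $Q_T$ be the union of the knowledge sets of $T$. Consider the MDP on $Q_T$ whose actions are the full moves that keep $\mathcal A$ in $Q_T$. Imitating $T$ is a strategy in it, and when $\mathrm{Inf}=C$ this strategy visits $q_C$ infinitely often. By Lemma 2 with $X_C=\{q_C\}$, we have $\nu=\sum_j\lambda_j\nu_{f_j}$ for memoryless strategies $f_j$ and positive weights $\lambda_j$ that sum to 1. Since $\sum_C\nu(C)=1$, each $f_j$ stops almost surely, and thus in finite expected time.

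Let $T_j$ follow $f_j$, and continue as $T^C$ upon $\mathrm{stop}_C$. Then (a) and (c) hold. Also, $\mathit{scost}(T_j)\le\sum_C\nu_{f_j}(C)\kappa_C$, so Lemma 7 gives (b). Before stopping, the knowledge sets of $T_j$ are singletons in $Q_T$. Afterwards, each is contained in a set of $\mathcal B_C$ or in the set of current states of a renewal. Thus (R1) gives (d). ∎

Regularity is needed here. The specification "$a$ holds with lower density at least $1/3$" is satisfied almost surely with no sensing, but certifying it almost surely costs at least $1/3$.

### 3.2 Computing the Cost

**Theorem 9.** *Consider an ω-regular specification $L$.*

1. *There is a rational $p_{\max}$ such that $\mathit{scost}_p(L)$ is finite iff $p\le p_{\max}$. On $[0,p_{\max}]$, it is a continuous, convex, piecewise-linear function of $p$, whose graph has finitely many vertices, all rational.*
2. *For $p\le p_{\max}$, the infimum is attained by a random choice between two transducers. For every $\epsilon>0$, a random choice between two finite-state transducers satisfies $L$ with probability at least $p$ and costs at most $\mathit{scost}_p(L)+\epsilon$. For $p=1$, no random choice is needed.*
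3. *For rational $p$, the value $\mathit{scost}_p(L)$ can be computed in exponential time if $L$ is given by a deterministic or universal parity automaton, and in doubly-exponential time if it is given in LTL. For DPWs, deciding whether $\mathit{scost}_1(L)>0$ is EXPTIME-complete.*

*Proof.* We start with the construction of [3]. Take a universal parity automaton for $L$, and on an observation $\gamma$ let it branch universally over the letters that agree with $\gamma$. The result recognizes $\mathrm{Cert}(L)$. Determinize it to a DPW $\mathcal D$ of exponential size [20]. Let $\mathcal M$ be the MDP on the states of $\mathcal D$ in which all moves are available.

An EC is *good* if its largest rank is even. The maximal good ECs $G_1,\ldots,G_k$ are disjoint and computable in polynomial time [3]. Let $V$ be the polytope of Lemma 2 for $X_j=G_j$, and let
$$Z=\Big\{\Big(\sum_j\nu(j),\ \sum_j\nu(j)\,v(G_j)\Big):\nu\in V\Big\}.$$
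This is a rational convex polygon. Let $Z^+$ be the closed convex set of points $(p,c)$ with $p\le p'$ and $c\ge c'$ for some $(p',c')\in Z$. We claim that
$$\mathit{scost}_p(L)=\min\{c:(p,c)\in Z^+\}.\tag{2}$$

*Lower bound.* A transducer $T$ is a strategy in $\mathcal M$. Let $E_j$ be the event that $\mathcal D$ accepts the view and eventually stays in $G_j$. By Theorem 1(2), $\sum_j\Pr[E_j]=\Pr_T[\mathrm{Cert}(L)]$. Let $s_t$ be the state of $\mathcal M$ at time $t$, and let $b$ be the function of Theorem 1(3) for $G_j$, extended by 0. Almost surely on $E_j$, for all large $t$,
$$|m_t|\ge v(G_j)+b(s_t)-b(s_{t+1})+\xi_t,\qquad\text{where }\ \xi_t=b(s_{t+1})-\sum_{s'}P(s_t,m_t,s')b(s').$$
The $\xi_t$ are bounded martingale differences, so their averages tend to 0 almost surely. Summing over $t$ and applying Fatou's lemma gives $\underline{\mathit{scost}}(T)\ge\sum_j\Pr[E_j]\,v(G_j)$.

By Lemma 2, therefore, $(\Pr_T[\mathrm{Cert}(L)],\underline{\mathit{scost}}(T))\in Z^+$ for every $T$. Apply this to the transducers that Theorem 6 provides for $T$ and a DPW for $L$. By convexity, $(\Pr_T[L],\underline{\mathit{scost}}(T))\in Z^+$. By (1), also $(\Pr_R[L],\mathit{scost}(R))\in Z^+$ for every randomized $R$.

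*Upper bound.* Every vertex $(p',c')$ of $Z$ comes from a memoryless strategy $g$. Let $T_g$ follow $g$ until it stops or reaches a state from which it never stops. This takes finite expected time. In the second case, $T_g$ turns off all its sensors for good. Upon $\mathrm{stop}_j$, it follows an optimal memoryless strategy in $G_j$, with detours at the squares. A detour stays in $G_j$, goes to a state of largest rank, and returns to the state where it began.

Then $\Pr_{T_g}[L]\ge p'$, and $\mathit{scost}(T_g)\le c'$ by Lemma 3. With detours at the multiples of a large number instead, $T_g$ is finite-state and costs at most $c'+\epsilon$. The minimum in (2) comes from a boundary point of $Z$, which is a convex combination of two vertices. For $p=1$ it comes from a vertex. This proves (2) and items 1 and 2.

*Complexity.* The number of moves is exponential in the size of the alphabet, so $\mathcal M$ is exponential in the universal automaton. An LTL formula has a universal automaton of exponential size [22]. The values $v(G_j)$ are computable in time polynomial in $\mathcal M$ [21].

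By [15], the nonnegative vectors that are dominated by $\nu_g$ for some strategy $g$ form a projection of a linear system of size polynomial in $\mathcal M$. This set equals $V$, since a strategy that is about to stop can, with any chosen probability, decide never to stop. Hence (2) is a linear program.

Finally, a transducer that satisfies a safety specification almost surely realizes it, as a bad prefix would have positive probability. By item 2, $\mathit{scost}_1$ and $\mathit{scost}_{\rm sure}$ thus coincide on safety specifications. There, deciding positivity is EXPTIME-hard [2]. ∎

By continuity, if $L$ can be satisfied with arbitrarily small error at cost $c$, then it can be satisfied almost surely at cost $c$. The next corollary complements Theorem 5.

**Corollary 10.** *Let $L$ be ω-regular with $\mathit{scost}_1(L)=0$, and let $f:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. There is a transducer that almost surely satisfies $L$ and, for all large $n$, makes at most $f(n)$ readings in its first $n$ steps.*

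*Proof.* Take $T_g$ for the vertex $(1,0)$. It stops only in ECs with $v(G_j)=0$. The recurrent classes of an optimal strategy there read nothing, so almost surely only finitely many readings are made outside the detours.

Place the detours at $n_1<n_2<\cdots$, where $f(n_k)\ge k^4$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the $k$-th detour has length at most $k^2$ for all large $k$. If the first $n$ steps meet $k$ detours, they contain $O(k^3)$ readings, whereas $f(n)\ge k^4$. ∎

### 3.3 Comparison with Related Work

In [8, 6, 4], the controller's uncertainty can collapse to a single state. A sensor reveals only the current input, so here it need not. For example, after one unread step the parity of the number of $a$'s so far is lost forever. Nor are our POMDPs posterior-deterministic [16], as unread inputs enlarge the knowledge set.

What we use instead is that full moves add no uncertainty and drive all candidate states by the same visible input. We also use that the observations are independent of the hidden state, and that the cost is visible. Section 4.3 shows that the last property matters.

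Several ingredients are known. Limits of occupation measures are a classical tool of average-cost control (cf. [9]). Separating likely states from negligible ones goes back to Blackwell and Sonin, whose work is applied to POMDPs in [13]. Sensing in sparse intervals appears in [1], and the analysis of $\mathcal M$ in Section 3.2 follows the pattern of [12, 3, 19]. The new part is Theorem 6, which shows that $\mathcal M$ loses nothing, although it discards all probabilistic information about the unread inputs.

## 4 Applications

We now return to hard constraints, where Theorem 6(d) is needed. Fix a DPW $\mathcal A$ for a specification $H$. A set $K$ of states is *winning* if there is a transducer all of whose computations are accepted from every state of $K$. Subsets of winning sets are winning. A transducer is *prudent* if all its knowledge sets are winning and its view is almost surely in $\mathrm{Cert}(H)$.

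The following lemma adapts the idea in [3] of giving up with small probability.

**Lemma 11.** *For every prudent $T$ and $\epsilon>0$, some transducer realizes $H$ and, with probability at least $1-\epsilon$, behaves as $T$ forever.*

*Proof.* Borel probability measures on $\Gamma^\omega$ are inner regular. Hence some closed set $F\subseteq\mathrm{Cert}(H)$ contains the view of $T$ with probability at least $1-\epsilon$. Follow $T$ while the history is a prefix of a view in $F$. Once it is not, switch to a transducer that wins from the current knowledge set. If there is no switch, the view is in $F$, as $F$ is closed. In both cases the computation is in $H$. ∎

### 4.1 Private Coins

An *environment* is a function $e:(2^O)^*\to2^I$ that chooses the next input from the outputs so far. A randomized transducer *realizes $H$ almost surely* if, against every environment, its computation is in $H$ with probability 1. Its cost is still measured on uniform inputs.

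With a fixed set of sensors, this is weaker than realization. Random outputs realize $\mathsf{GF}(a\leftrightarrow b)$ almost surely with no sensors, while no deterministic transducer without sensors realizes it. The advantage disappears once sensing is measured by its average.

**Theorem 12.** *For every ω-regular $H$, the infimum of the sensing costs of randomized transducers that realize $H$ almost surely is $\mathit{scost}_{\rm sure}(H)$.*

*Proof.* Deterministic transducers are a special case, so it suffices to show $\mathit{scost}_{\rm sure}(H)\le\mathit{scost}(R)$ for every $R$ that realizes $H$ almost surely.

By the determinacy of ω-regular games [10], every set $K$ that is not winning has an environment $e_K$ against which each computation is rejected from some state of $K$. Consider the countably many environments that play a fixed finite input word and then start some $e_K$. Almost every $T\sim R$ is correct against all of them. Every infinite input word is also an environment, so by Fubini's theorem almost every $T$ has $\Pr_T[H]=1$. By (1), some $T$ with both properties has $\underline{\mathit{scost}}(T)\le\mathit{scost}(R)$.

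Suppose a knowledge set $K=\{q_0\}\cdot h$ of $T$ is not winning. The computation that $T$ generates after $h$ against $e_K$ is rejected from some $q\in K$. Some input word produces the history $h$ and leads $\mathcal A$ to $q$. Playing this word and then $e_K$ defeats $T$, a contradiction.

Thus all knowledge sets of $T$ are winning, and all the transducers $T_j$ of Theorem 6 are prudent. One of them costs at most $\mathit{scost}(R)$. By Lemma 11, $\mathit{scost}_{\rm sure}(H)\le\mathit{scost}(R)+\epsilon|I|$ for every $\epsilon>0$. ∎

The algorithm of [3] therefore also computes the randomized cost.

### 4.2 Hard and Soft Specifications

Suppose that $H$ must hold on all inputs, and that violating a second specification $L$ incurs a fine $\theta$. The case $\theta=0$ is the problem solved in [3].

**Theorem 13.** *Let $H$ and $L$ be given by DPWs, with $H$ realizable, and let $\theta\ge0$ be rational. The infimum of $\mathit{scost}(T)+\theta(1-\Pr_T[L])$ over the transducers $T$ that realize $H$ is rational and computable in exponential time.*

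*Proof.* Let $J(T)=\mathit{scost}(T)+\theta(1-\Pr_T[\mathrm{Cert}(L)])$. We claim that the infimum equals that of $J$ over prudent transducers.

If $T$ realizes $H$, its knowledge sets are winning. Apply Theorem 6 to $T$ and the product of the two DPWs. All the $T_j$ are prudent, and one of them has $J(T_j)\le\mathit{scost}(T)+\theta(1-\Pr_T[L])$. Conversely, Lemma 11 turns a prudent $T$ into a realizing transducer whose objective is at most $J(T)+\epsilon(|I|+\theta)$.

Deciding whether a set is winning is a realizability problem for a universal automaton, so all winning sets can be found in exponential time. Build the MDP that tracks the knowledge set in $\mathcal A$ and the DPWs for $\mathrm{Cert}(H)$ and $\mathrm{Cert}(L)$. Allow only moves that keep the knowledge set winning. Every winning set has such a move, namely the first move of a transducer that wins from it.

For each pair $(d,d')$ with $d$ even, take the maximal ECs $G$ among those whose largest ranks in these two DPWs are $d$ and $d'$. They are found by decomposing the states with ranks at most $d$ and $d'$ into maximal ECs. Give $G$ a stop action whose price is $v(G)$ if $d'$ is even, and $v(G)+\theta$ otherwise.

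Then $\inf J$ is the least expected price of a memoryless strategy that stops almost surely. For the lower bound, argue as in Theorem 9, with the events that the play eventually stays in $G$ and has largest recurring ranks $d$ and $d'$. For a prudent transducer, their probabilities sum to 1. For the upper bound, let the detours visit both ranks. As in Theorem 9, the least price is the value of a linear program of exponential size. ∎

### 4.3 Sensing with Penalties

The other application in [3] is synthesis with *penalties*: regular languages of finite words are given, and a penalty is paid whenever a word in one of them ends. Theorem 13 handles a Boolean objective that depends on unread inputs. A mean-payoff objective of this kind cannot be handled exactly.

**Theorem 14.** *Given penalties, it is undecidable whether there is a transducer for which the expected long-run average of readings plus penalties is less than 1. This holds even with no Boolean specification.*

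*Proof.* Encode a probabilistic automaton $\mathcal P$ by rounds, as in Theorem 5. Charge 1 for every output other than $\#$, and 2 for a $\#$ that closes a rejecting round. If $\mathcal P$ accepts some word $w$ with probability greater than $1/2$, then outputting $(\#w)^\omega$ with no readings has average below 1.

Otherwise, consider any transducer and condition on a history of length $n$. Each completed round either contains a reading or rejects with probability at least $1/2$. So every $\#$ but the first accounts for an expected payment of at least 1, and the expected total is at least $n-1$. ∎

## A Stopping and Detours

### A.1 Proof of Lemma 2

For $u\in\mathbb R^k$, give the $j$-th sink cost $u_j$ and everything else cost 0. The expected mean cost of a strategy $g$ is then $u\cdot\nu_g$. By Theorem 1(1), it is at least $\min_{\nu\in V}u\cdot\nu$. So no hyperplane separates $\nu_g$ from $V$, which proves item 1.

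For item 2, let $Y^j_t$ be the probability of $E_j$ given the first $t$ observations. By Lévy's 0–1 law, $Y^j_t\to\mathbf 1_{E_j}$ almost surely. Let $f_n$ follow $f$ until the first time $t\ge n$ at which, for some $j$, the state is in $X_j$ and $Y^j_t>1/2$. This $j$ is unique, and $f_n$ takes $\mathrm{stop}_j$.

For almost every play of $f$ and all large $n$, the strategy $f_n$ takes $\mathrm{stop}_j$ iff the play is in $E_j$. Hence $\nu_{f_n}\to(\Pr_f[E_j])_j$. The claim follows from item 1, as $V$ is closed. ∎

### A.2 Proof of Lemma 3

Almost surely every detour ends. Whether a step is regular is determined before its input is drawn, so the regular steps form the Markov chain of $g$ from $s$. The first $n$ steps of the transducer are covered by the first $n$ regular steps and the $|N\cap[1,n]|$ detours attached to them. The former have expected cost $nv+o(n)$, and each of the latter has expected cost at most $\ell|I|$. ∎

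## B The Likely States

Fix $C$, let $E$ be the event $\mathrm{Inf}=C$, and write $\pi_t,\mu,z$ for $\pi_t^C,\mu^C,z_C$. Let $Y_t=\Pr[E\mid i_0,\ldots,i_{t-1}]$. Note that $Y_t$ conditions on all the inputs, whereas $\pi_t$ conditions only on the observations. By Lévy's 0–1 law,
$$\mathbb E|\mathbf 1_E-Y_t|\to0.\tag{3}$$

### B.1 Proof of Lemma 7

For an observation $\gamma$, let $M_\gamma(q,q')$ be the fraction of the letters $\sigma$ agreeing with $\gamma$ that have $\delta(q,\sigma)=q'$. This is a stochastic matrix, and for $\pi\in\Delta$,
$$\|\pi M_\gamma\|=\|\pi\|,\qquad\mathrm{supp}(\pi M_\gamma)=(\mathrm{supp}\,\pi)\cdot\gamma.\tag{4}$$

Let $h$ be a history of length $t$. The first $t$ inputs determine the history and $q_t$, so $\pi_t(q)=\mathbb E[Y_t\mathbf 1_{q_t=q}\mid h]$. Given a history $h\gamma$, these inputs are distributed as they are given $h$. Moreover, the next letter is independent of them, and uniform among the letters that agree with $\gamma$. Hence
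$$\mathbb E[Y_t\mathbf 1_{q_{t+1}=q'}\mid h\gamma]=(\pi_tM_\gamma)(q').$$
Replacing $Y_t$ by $\mathbf 1_E$ on the left gives $\pi_{t+1}(q')$. Thus, by (3),
$$\mathbb E\|\pi_{t+1}-\pi_tM_{\gamma_t}\|\le\mathbb E|\mathbf 1_E-Y_t|\to0.$$

Let $\varphi:\Delta\to\mathbb R$ be continuous. It is bounded and uniformly continuous, so $\mathbb E\varphi(\pi_{t+1})-\mathbb E\varphi(\pi_tM_{\gamma_t})\to0$. Given the history, $\gamma_t=m_t[y]$ for a uniform $y$. Averaging over $t<n$ and passing to the limit along the fixed subsequence, we get
$$\int\varphi(\pi)\,d\mu(\pi,m)=\int2^{-|m|}\sum_y\varphi(\pi M_{m[y]})\,d\mu(\pi,m).$$
Each side is the integral of $\varphi$ with respect to a Borel probability measure on $\Delta$. The two measures are therefore equal, and the identity holds for every bounded Borel function $\varphi$.

Take $\varphi(\pi)=\|\pi\|\cdot\mathbf 1_{\mathrm{supp}\,\pi=B'}$. By (4), with $P$ the transition function of the subset MDP,
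$$\sum_mz(B',m)=\sum_{B,m}z(B,m)\,P(B,m,B').\tag{5}$$
Also, $\sum_{B,m}z(B,m)=\nu(C)$, because $\mathbb E\|\pi_t\|=\nu(C)$ for all $t$.

By (5), a pair $(B,m)$ with $z(B,m)>0$ leads only to sets in $\mathcal B_C$. These pairs thus form an MDP on $\mathcal B_C$. Start it in $B$ with probability $\sum_mz(B,m)/\nu(C)$, and in each state $B$ choose $m$ with probability proportional to $z(B,m)$. By (5), the state and move have law $z/\nu(C)$ at every step. The expected mean cost is then $\sum_{B,m}z(B,m)|m|/\nu(C)$. By Theorem 1(1), some memoryless $g_C$ does at least as well from some $B_C\in\mathcal B_C$. That is,
$$\nu(C)\,\kappa_C\le\int\|\pi\|\,|m|\,d\mu^C.$$

Finally, $\sum_C\|\pi^C_t\|=1$. Hence the sum of the right-hand sides over $C$ is the limit of $\frac1n\sum_{t<n}\mathbb E|m_t|$ along the subsequence, which is $\underline{\mathit{scost}}(T)$. ∎

### B.2 Proof of Lemma 8

Fix $B\in\mathcal B_C$. Let $\mathcal R$ be the finite MDP that runs $\mathcal A$ from all the states of $B$ in parallel. Its state records, for each run, the current state and the set of states visited so far. Its actions are the full moves. A state that violates (R1) is a losing sink, and any other state that satisfies the condition in (R2) is a target.

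We show that a target can be reached with probability arbitrarily close to 1. By Theorem 1(1), a memoryless strategy then reaches a target almost surely and in finite expected time. It never enters a losing sink before that, since every finite input word has positive probability. This strategy is the required renewal.

*Choosing a history.* The first marginal of $\mu$ gives positive mass to the vectors with support $B$. So some such vector $\pi^*$ has positive mass in each of its open neighborhoods. Let $c=\min_{q\in B}\pi^*(q)>0$. Take any $0<\eta<c/2$, and let $U=\{\pi\in\Delta:\|\pi-\pi^*\|<\eta\}$. Every $\pi\in U$ satisfies
$$\pi(q)\ge c/2\ \text{ for all }q\in B,\qquad\sum_{q\notin B}\pi(q)\le\eta.\tag{6}$$
As $U$ is open and has positive mass, weak convergence gives $\beta>0$ such that $\Pr[\pi_t\in U]\ge\beta$ for infinitely many $t$.

Let $D_t$ be the event that at least one of the following holds:

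- $\pi_t\in U$, but $\pi_s\in U$ for only finitely many $s$;
- $E$ holds, but $q_s\notin C$ for some $s\ge t$.

Every input sequence lies in only finitely many $D_t$, so $\Pr[D_t]\to0$. By (3), the variable $W_t=\mathbf 1_{D_t}+|\mathbf 1_E-Y_t|$ has $\mathbb EW_t\to0$. Choose $t$ with $\Pr[\pi_t\in U]\ge\beta$ and $\mathbb EW_t<\beta\eta$. Then some history $h$ of length $t$ has
$$\pi_t\in U\qquad\text{and}\qquad\mathbb E[W_t\mid h]\le\eta.\tag{7}$$
From now on, all probabilities are conditioned on $h$.

*The true run.* Choose $t'\ge t$ so large that, with probability at most $\eta$, the event $E$ holds and some state of $C$ is not visited during $[t,t']$. Let $\tau$ be the first time $s\ge t'$ with $\pi_s\in U$. Whether $\tau=s$ is determined by the first $s$ observations.

Call a run from time $t$ *successful* if $\tau<\infty$, the run visits exactly the states of $C$ during $[t,\tau]$, and it is in $B$ at time $\tau$. If $E$ holds and the true run is not successful, then one of three events occurs.

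1. The event $D_t$. This covers the cases that $\tau=\infty$ and that the run leaves $C$. Its probability is at most $\eta$, by (7).
2. $E$ holds and some state of $C$ is not visited during $[t,t']$. Its probability is at most $\eta$, by the choice of $t'$.
3. $E$ holds, $\tau<\infty$, and $q_\tau\notin B$. Its probability is $\sum_s\mathbb E\big[\mathbf 1_{\tau=s}\sum_{q\notin B}\pi_s(q)\big]\le\eta$, by (6).

Therefore,
$$\Pr[E\text{ holds and the true run is not successful}]\le3\eta.\tag{8}$$

*The parallel runs.* For $q\in B$, let $\rho^q$ be the run of $\mathcal A$ from $q$ on the computation that $T$ generates after $h$. This computation, the observations after $h$, and $\tau$ are functions of $i_t,i_{t+1},\ldots$ alone. They are therefore independent of the earlier inputs, and in particular of $q_t$.

When $q_t=q$, the run $\rho^q$ is the true run. By (6), $\Pr[q_t=q]\ge\pi_t(q)\ge c/2$. So (8) gives
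$$\Pr[\mathrm{Inf}(\rho^q)=C\text{ and }\rho^q\text{ is not successful}]\le6\eta/c.$$

Let $\chi=\Pr[\mathrm{Inf}(\rho^q)=C]$. By the same independence, $Y_t=\chi$ whenever $q_t=q$, and $\pi_t(q)=\Pr[q_t=q]\,\chi$. By (7) and (6),
$$\eta\ge\mathbb E|\mathbf 1_E-Y_t|\ge\Pr[q_t=q]\cdot2\chi(1-\chi)=2\pi_t(q)(1-\chi)\ge c\,(1-\chi).$$
Thus $1-\chi\le\eta/c$, and $\rho^q$ is successful with probability at least $1-7\eta/c$. By a union bound, all the runs $\rho^q$ are successful together with probability at least $1-7|B|\eta/c$.

*The strategy.* In $\mathcal R$, imitate $T$ from the history $h$. Every $q\in B$ has $\Pr[q_t=q]>0$, so $B\subseteq\{q_0\}\cdot h$. After the imitated observations $h'$, the parallel runs are thus inside the knowledge set $\{q_0\}\cdot hh'$ of $T$, and no losing sink is entered. If all the runs are successful, a target is reached by time $\tau$.

Hence a target is reached with probability at least $1-7|B|\eta/c$. Neither $\mathcal R$ nor $c$ depends on $\eta$, so letting $\eta\to0$ completes the proof. ∎
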